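# The largest-coefficient strategy for multileaf collimator field segmentation can be exponentially far from optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Engel's leaf sequencing algorithm attains the smallest total number of monitor units and tries to save segments by always extracting the largest admissible coefficient. For all $m\ge2$ and $n\ge1$ we construct an integer $m\times n$ matrix, with entries of size at most $2^{O(mn)}$, on which this strategy needs exactly $mn$ segments, however the leaf positions are chosen. Yet $O(n\log m)$ segments suffice with the same number of monitor units. The strategy never needs more than $mn$ segments, and for one column the exponential gap is best possible up to a constant factor in the exponent. We also show that the worst-case approximation ratio of Engel's algorithm on matrices with $m$ rows lies between $m+1$ and $2m$. For entries in $\{0,\dots,L\}$, with coefficients rounded down to integers, the ratio is $\Theta(\log L)$.

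**Key words:** leaf sequencing, multileaf collimator, greedy algorithm, lower bound, subset sums, flow decomposition

## 1 Introduction

In static intensity modulated radiotherapy, a prescribed nonnegative $m\times n$ matrix is delivered as a weighted sum of openings of a multileaf collimator. The openings are called segments. The treatment time depends on the sum of the weights, called the total number of monitor units (TNMU), and on the number of segments (NS).

Engel [6] gave a formula for the smallest TNMU and a class of algorithms attaining it. To keep the NS small as well, he proposed to subtract in each step a segment with the largest coefficient that is compatible with the optimal TNMU. We call this the $u_{\max}$-strategy. His bound for the number of steps is $mn+n-1$, and he showed that almost all real matrices need at least $mn$ segments. On integer test matrices his algorithm used very few segments, and he asked for an explanation.

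In this paper we determine how much of such an explanation can take the form of a worst-case guarantee. Minimizing the NS is NP-hard for one row (Baatar et al. [1]) and for one column (Collins et al. [4]). For entries in $\{0,\dots,L\}$, Luan et al. [8] and Biedl et al. [2] obtained approximation ratios $O(\log L)$ by digit expansions, without requiring the optimal TNMU. The paper [2] also contains a lower bound for the digit method. We know of no earlier unbounded lower bound for the ratio of the $u_{\max}$-strategy.

The closest earlier result concerns the decomposition of a network flow by repeated removal of a heaviest path. Cáceres et al. [3] showed that this heuristic can use exponentially more paths than necessary. Their example depends on a growth of the width of the network, i.e. of the number of paths needed to cover its arcs. On series-parallel networks this cannot happen, and there they proved a ratio logarithmic in the flow value. A one-column matrix corresponds to a series-parallel network of width at most two, so a different construction is needed.

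Our main result, Theorem 6, gives matrices on which the strategy is forced to use $mn$ segments although $O(n\log m)$ suffice. In particular, a column that can be delivered with optimal TNMU by $k$ segments may receive $2^{\Omega(k)}$ segments. Theorem 7 gives much wider matrices on which the first step alone costs a factor close to $m+1$. Both results hold for every rule for choosing the segments. The upper bounds of Theorem 2 show in which sense they are sharp.

## 2 Mathematical formulation and upper bounds

Let $[n]=\{1,\dots,n\}$. A *segment* is a $0/1$ matrix in which the ones of each row occupy an interval, possibly empty. A *segmentation* of a nonnegative matrix $A\ne\boldsymbol O$ is a representation $A=\sum_k u_kS_k$ with segments $S_k$ and real coefficients $u_k>0$. Its TNMU is $\sum_k u_k$. With $a_{i,0}=a_{i,n+1}=0$ put

$$d_{ij}=a_{ij}-a_{i,j-1},\qquad c_i(A)=\sum_{j=1}^{n+1}\max\{0,d_{ij}\},\qquad c(A)=\max_{i\in[m]}c_i(A).$$

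We call the $d_{ij}$ the *differences* of $A$. By [6, Theorem 1], the smallest TNMU of a segmentation is $c(A)$. The function $c$ is a maximum of finitely many linear functions and hence subadditive. No entry of $A$ exceeds $c(A)$.

Let $s(A)$ be the smallest NS of a segmentation with TNMU $c(A)$, and let $s_0(A)\le s(A)$ be the smallest NS of any segmentation. We compare with $s_0$ in upper bounds and with $s$ in lower bounds, so our results on ratios hold for both. The segmentations in our examples have integer coefficients. All constants in $O(\cdot)$ are absolute.

A pair $(u,S)$ of a number $u>0$ and a segment is *admissible* for $A$ if

$$A-uS\ge\boldsymbol O\quad\text{and}\quad c(A-uS)\le c(A)-u. \tag{1}$$

By subadditivity, the second inequality is then an equality. Let $u_{\max}$ be the largest coefficient of an admissible pair. A *run* on $A$ repeatedly chooses an admissible pair $(u_{\max},S)$ for the current matrix and subtracts $u_{\max}S$, until $\boldsymbol O$ is reached. Its *length* is the number of steps.

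A run is *essential* if, in each step, every nonempty interval $[l,r]$ used in a row $i$ satisfies $d_{i,l}>0>d_{i,r+1}$ for the current matrix. Essential runs exist [6, Theorem 8], and Engel's algorithm produces one of them.

For an integer matrix $u_{\max}\ge1$ by the proof of [6, Theorem 1], but $u_{\max}$ need not be an integer. Decreasing the coefficient preserves admissibility. A *rounded run* uses $\lfloor u_{\max}\rfloor$ in place of $u_{\max}$.

As an example, consider

$$\begin{pmatrix}15\\10\\12\\8\end{pmatrix}
=3\begin{pmatrix}1\\1\\0\\1\end{pmatrix}+5\begin{pmatrix}1\\0\\1\\1\end{pmatrix}+7\begin{pmatrix}1\\1\\1\\0\end{pmatrix}
=8\begin{pmatrix}1\\1\\1\\1\end{pmatrix}+4\begin{pmatrix}1\\0\\1\\0\end{pmatrix}+2\begin{pmatrix}1\\1\\0\\0\end{pmatrix}+1\begin{pmatrix}1\\0\\0\\0\end{pmatrix}.$$

Both segmentations have TNMU $15$, and the longer one is the only run.

Our first lemma is the usual argument for Carathéodory's theorem, cf. [7].

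**Lemma 1.** *If $A$ and all segments of a run on $A$ lie in a linear space $\mathcal V$, then the run has length at most $\dim\mathcal V$.*

*Proof.* Consider the polytope $\mathcal P=\{B\in\mathcal V:B\ge\boldsymbol O,\ c(B)\le1\}$. For a nonzero matrix $B$ occurring in the run, let $F(B)$ be the smallest face of $\mathcal P$ containing $B/c(B)$. There is a linear function $\lambda\le c$ with $\lambda(A)=c(A)$. The face $\lambda=1$ contains $F(A)$ but not $\boldsymbol O$. Hence $\dim F(A)\le\dim\mathcal V-1$.

Consider a step from $B$ to $B'=B-uS\ne\boldsymbol O$. Then $B/c(B)$ is a convex combination of $S$ and $B'/c(B')$ with positive coefficients, so both points lie in $F(B)$.

Suppose $F(B')=F(B)$. Then $B'/c(B')$ is in the relative interior of this face. For $v$ slightly larger than $u$, the point $(B-vS)/(c(B)-v)$ lies in the affine hull of the face and close to $B'/c(B')$, so it lies in $\mathcal P$. Thus $(v,S)$ is admissible for $B$, contradicting $u=u_{\max}$. Therefore every step except the last lowers the dimension of the face. □

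**Theorem 2.** *Let $A\neq\boldsymbol O$ be a nonnegative $m\times n$ matrix and let $k=s_0(A)$.*

*a) Every run has length at most $mn$.*

*b) Every essential run has length at most $m(2k-1)$.*

*c) If the entries lie in $\{0,\dots,L\}$, every rounded essential run has length at most $k+\lceil4k\ln L\rceil$.*

*d) If $n=1$, every run has length at most $2^k-1$. If in addition the entries lie in $\{0,\dots,L\}$, the length is at most $1+\log_2L$.*

*Proof.* a) This is immediate from Lemma 1.

b) Each row of $A$ has at most $2k$ nonzero differences, as observed in [8]. Let $\mathcal V$ consist of the matrices whose differences vanish wherever those of $A$ do. The differences of a row determine it and have sum zero, so $\dim\mathcal V\le m(2k-1)$. By induction, all matrices and segments of an essential run lie in $\mathcal V$.

c) We use geometric decrease, as is done for flows in [3]. The current matrix $B$ lies in the space $\mathcal V$ from b). By the argument of b), its $i$-th row alone has a segmentation with TNMU $c_i(B)$ and at most $2k-1$ intervals. Add the empty interval with coefficient $c(B)-c_i(B)$. One of these at most $2k$ intervals has a coefficient of at least $v=c(B)/(2k)$. Taking such an interval in each row gives a segment $S$ for which $(v,S)$ satisfies (1).

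Hence $\lfloor u_{\max}\rfloor\ge\max\{1,c(B)/(4k)\}$. Since $c(A)\le kL$, we have $c(B)\le k$ after at most $\lceil4k\ln L\rceil$ steps. At most $k$ further steps follow.

d) For a column $(a_i)$, the number $c=c(A)$ is the largest entry. Condition (1) says that $u\le a_i$ in the open rows and $u\le c-a_i$ in the closed rows. Thus

$$u_{\max}=\min_i\max\{a_i,c-a_i\}\ge c/2.$$

This is an integer if the entries are, which proves the second bound.

Moreover, a step changes each unordered pair $\{a_i,c-a_i\}$ by subtracting $u_{\max}$ from a largest member. So all runs have the same coefficients, and we may consider a run that treats equal entries equally. By Lemma 1, its length is at most the number of distinct positive entries of $A$. These entries are subset sums of $k$ numbers. □

## 3 Forcing the maximum number of segments

For a sequence $x=(x_j)$ and a set $J$ of indices, write $x(J)=\sum_{j\in J}x_j$. Let $\Sigma(x)$ be the set of all these subset sums, including $0$.

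A sequence $u_1,\dots,u_T$ of positive integers is *superincreasing* if $u_t>u_1+\dots+u_{t-1}$ for all $t$. Different index sets then have different sums. A *witness for $t$* is a number $u(J)$ with $\min J=t$.

**Lemma 3.** *Let $u_1,\dots,u_T$ be superincreasing, and let $A=\sum_tu_tS_t$ be a segmentation with TNMU $c(A)$. Suppose that for every $t\in[T]$ some entry of $A$ is a witness for $t$. Then $(u_T,S_T),\dots,(u_1,S_1)$ is the only run on $A$.*

*Proof.* Let $A_t=\sum_{r\le t}u_rS_r$. We have $c(A_t)=u([t])$, since a smaller value would give $c(A)<u([T])$. So $(u_t,S_t)$ is admissible for $A_t$.

Let $(v,S)$ be any admissible pair for $A_t$ with $v\ge u_t$. The entries of $A_t$ at the ones of $S$ are at least $u_t$. The other entries also occur in $A_t-vS$, so they are at most $c(A_t)-v<u_t$. This determines $S$, and hence $S=S_t$.

At a position where $A$ has a witness for $t$, the entry of $A_t$ is exactly $u_t$ and $S_t$ has a one. Therefore $v=u_t$. □

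We thus need a long superincreasing sequence with witnesses that are subset sums of very few numbers. We start with powers of two and append about half as many much larger terms, which are perturbed multiples of powers of two. Adding later terms to a witness gives another witness for the same index, and the perturbations are chosen to cancel the old witnesses. What remains is a problem of the same kind and of about half the size.

The cancellation uses the fact that many powers of two can be subset sums of considerably fewer integers. This phenomenon was studied by Moulton [9] and Develin [5]. We need a version that also provides witnesses for the appended terms and that can be iterated, and we prove it directly.

Fix the constants

$$q=2^{16},\qquad b=4q^2,\qquad W=q^2/2,\qquad f=\sum_{j=0}^{bW/2-1}4^j.$$

Note that $2^b=q^{W/2}$ and $bW/2=q^4$. For a finite set $J$ of nonnegative integers let $\beta(J)=\sum_{j\in J}2^j$. For an integer $R\ge1$ let

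$$Y_R=\bigl\{\,x\,2^{b\tau}:\ \tau\in\{0,\dots,R-1\},\ x\in\{0,\dots,2^{2b}-1\}\cup\{f\}\,\bigr\}.$$

**Lemma 4.** *Let $R\ge1$, $R'=\lceil R/2\rceil+W$ and $N=bR'$. There are integers $\delta_0,\dots,\delta_{N-1}$, a list $\gamma$ of $q^2$ integers and a list $z$ of $q^4$ integers, all of absolute value at most $2^{O(R)}$, with the following properties.*

*a) For every $j\in\{0,\dots,N-1\}$ there is a set $J\subseteq\{0,\dots,N-1\}$ with*
$$\min J=j,\qquad\delta(J)\in\Sigma(\gamma),\qquad\beta(J)\in Y_{R'}.$$

*b) For every $y\in Y_R$ there is a set $J\subseteq\{0,\dots,N-1\}$ with*
$$\delta(J)=-y,\qquad\beta(J)\in\Sigma(z)+Y_{R'}.$$

*Proof.* Put $H=\lceil R/2\rceil$. We use the $q^2$ points and the $q^2$ nonvertical lines of the affine plane over $\mathbb F_q$. Each point is on $q$ of these lines, and two distinct lines share at most one point. Let $\gamma=(\gamma_p)$ consist of the $2W=q^2$ numbers

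$$q^{iH},\quad f\,q^{iH}\qquad(0\le i<W),$$

indexed in any way by the points $p$.

Divide the positions $0,\dots,N-1$ into the blocks $B_\tau=\{b\tau,\dots,b(\tau+1)-1\}$, $0\le\tau<R'$. We call the block $B_{R'-1-r}$ *round $r$*, so earlier rounds occupy higher positions. Put $\delta_j=0$ for all even $j$.

Each round has $2q^2$ odd positions. Assign the upper $q^2$ of them to the points and the lower $q^2$ to the lines. In round $r$ put

$$\delta_j=\begin{cases}q^r\gamma_p&\text{if $j$ belongs to the point }p,\\[2pt]-q^r\sum_{p\in\ell}\gamma_p&\text{if $j$ belongs to the line }\ell.\end{cases}$$

For each of the $q^4$ even residues $\rho$ modulo $bW$ put

$$z_\rho=\beta(\{j:\ 0\le j<N,\ j\equiv\rho \pmod{bW}\}).$$

All these numbers have absolute value at most $2^{O(R)}$.

Let $p$ be a point and $a\in\{0,\dots,q\}$. Choose $a$ lines through $p$. Let $J(r,p,a)$ consist of the positions in round $r$ of these lines and of all their points other than $p$. Each of the latter points is on exactly one chosen line, so its contribution cancels. Hence

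$$\delta(J(r,p,a))=-a\,q^r\gamma_p. \tag{2}$$

a) There are four cases.

- If $j$ is even, take $J=\{j\}$. Then $\delta(J)=0$.
- If $j$ belongs to a line, take $j$ together with the positions of the points of this line in the same round. Then $\delta(J)=0$.
- If $j$ belongs to a point $p$ in round $0$, take $J=\{j\}$. Then $\delta(J)=\gamma_p$.
- If $j$ belongs to a point $p$ in round $r\ge1$, take $J=\{j\}\cup J(r-1,p,q)$. Then $\delta(J)=0$ by (2).

In each case $\min J=j$. If $j\in B_\tau$, then $J$ lies within the $2b$ positions starting at $b\tau$. Hence $\beta(J)\in Y_{R'}$.

b) Let $y=x\,2^{b\tau}=x\,q^{\tau W/2}\in Y_R$. Since $\tau W/2<HW$, we can write $\tau W/2=iH+t$ with $0\le i<W$ and $0\le t<H$. Either $x<q^W$ or $x=f$. In both cases there are a point $p$ and digits $y_r\in\{0,\dots,q-1\}$ with

$$y=\gamma_p\sum_{r=t}^{t+W-1}y_r\,q^r.$$

(For $x=f$ take $\gamma_p=fq^{iH}$, $y_t=1$ and all other digits zero.) Put

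$$J_0=\bigcup_{r=t}^{t+W-1}J(r,p,y_r).$$

By (2), $\delta(J_0)=-y$. The set $J_0$ consists of odd positions, and it lies in the interval $\Omega$ of the $bW$ positions starting at $b(H-t)$.

We now add even positions, which changes $\beta$ but not $\delta$. Let $E$ be the set of even positions in $\Omega$. Let $D$ be the set of all $j\in\{0,\dots,N-1\}$ for which $j+1$ is congruent modulo $bW$ to an element of $J_0$. Then $D$ consists of even positions, and

$$\beta(D)\in\Sigma(z),\qquad\beta(E)=f\,2^{b(H-t)}\in Y_{R'}.$$

Since $\Omega$ contains each residue exactly once, $D\cap E=\{j-1:j\in J_0\}$.

Put $J=J_0\cup(D\,\triangle\,E)$, where $\triangle$ denotes symmetric difference. Then $\delta(J)=-y$ and

$$\beta(J)=2\beta(D\cap E)+\beta(D\,\triangle\,E)=\beta(D)+\beta(E).\qquad\square$$

**Lemma 5.** *For every $T\ge1$ there are a superincreasing sequence $u_1,\dots,u_T$ and a list $w$ of $O(\log(T+1))$ integers such that $\Sigma(w)$ contains a witness for every $t\in[T]$. All these numbers have absolute value at most $2^{O(T)}$.*

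*Proof.* Call $(u,w,M)$ an *$R$-system* if $u$ is a superincreasing sequence, $w$ is a list of integers, $M$ is a positive integer, and every index of $u$ has a witness in $\Sigma(w)+M\,Y_R$.

First we extend an $R$-system to an $R'$-system, in the notation of Lemma 4. Let $U$ be the sum of the terms of $u$, and put

$$M'=1+U+M\sum_j|\delta_j|,\qquad v_j=M'2^j+M\delta_j\quad(0\le j<N).$$

Append $v_0,\dots,v_{N-1}$ to $u$. The new sequence is superincreasing, because

$$v_j-\sum_{i<j}v_i-U=M'-U+M\Bigl(\delta_j-\sum_{i<j}\delta_i\Bigr)\ge1.$$

Let $w'$ be the concatenation of the lists $w$, $M\gamma$ and $M'z$. For every set $J$ of positions,

$$v(J)=M'\beta(J)+M\delta(J). \tag{3}$$

By (3) and Lemma 4 a), each new index has a witness in $\Sigma(M\gamma)+M'Y_{R'}$.

An old index has a witness $x+My$ with $x\in\Sigma(w)$ and $y\in Y_R$. Take $J$ from Lemma 4 b). Then $x+My+v(J)$ is a witness for the same index, and by (3)

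$$x+My+v(J)=x+M'\beta(J)\in\Sigma(w)+\Sigma(M'z)+M'Y_{R'}.$$

So the new sequence forms an $R'$-system together with $w'$ and $M'$. The extension adds $bR'$ terms to $u$, but only the constant number $q^2+q^4$ of terms to $w$. It multiplies $M+U+\sum_j|w_j|$ by at most $2^{O(R)}$.

Now we iterate. We may assume that $T$ is large, since for bounded $T$ we can take $u=w=(1,2,\dots,2^{T-1})$. Put

$$R_0=\lceil2T/(3b)\rceil,\qquad R_{i+1}=\lceil R_i/2\rceil+W,\qquad g=\lceil\log_2R_0\rceil.$$

Then $R_i=2W+\lceil(R_0-2W)/2^i\rceil$. Consequently $R_g\le2W+1$ and

$$T_0:=T-b(R_1+\dots+R_g)=T/3+O(\log T).$$

For large $T$ we have $1\le T_0\le bR_0$. The numbers $1,2,4,\dots,2^{T_0-1}$ then lie in $Y_{R_0}$, and each is a witness for its own index. With the empty list $w$ and $M=1$ they form an $R_0$-system.

After $g$ extensions we have an $R_g$-system $(u,w,M)$ in which $u$ has exactly $T$ terms and $w$ has $O(\log T)$ terms. All numbers have absolute value at most $2^{O(R_0+\dots+R_g)}=2^{O(T)}$.

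Every element of $Y_{R_g}$ is smaller than $2^{b(3W+1)}$. It therefore suffices to append to $w$ the constantly many numbers $M2^j$, $0\le j<b(3W+1)$. □

**Theorem 6.** *There is a constant $C$ such that for all $m\ge2$ and $n\ge1$ there is a nonnegative integer $m\times n$ matrix $A$ with the following properties.*

*a) There is exactly one run on $A$. It has length $mn$ and integer coefficients.*

*b) $s(A)\le Cn\log_2m$.*

*c) The entries of $A$ are at most $2^{Cmn}$.*

*Proof.* **Case 1.** $n=1$. For $m=2$ take the column $(3,2)^{\mathsf T}$ and apply Lemma 3 with $u=(1,2)$.

For $m\ge3$ apply Lemma 5 with $T=m-2$, and let $x_t\in\Sigma(w)$ be a witness for $t$. Append $U=u([T])$ to $w$, and write the resulting list as $w_1,\dots,w_k$. Put

$$V=1+\sum_j|w_j|,\qquad\omega=\sum_{j:\,w_j<0}|w_j|.$$

Since $V>U$, the sequence $u$ remains superincreasing when we append $u_{m-1}=V$ and $u_m=2V$. Define the column $a$ by

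$$a_1=3V+U,\qquad a_t=V+x_t\ \ (2\le t\le m-2),\qquad a_{m-1}=V,\qquad a_m=2V.$$

Each $a_t$ is a witness for $t$, and $c(a)=a_1=u([m])\le2^{O(m)}$. Every $0/1$ column is a segment, so $a$ has a segmentation with coefficients $u_1,\dots,u_m$. Lemma 3 gives a).

For b), consider the $k+3$ nonnegative integers

$$|w_1|,\ \dots,\ |w_k|,\quad V-\omega,\quad\omega+1,\quad V+U. \tag{4}$$

Their sum is $a_1$, and their sum without the last one is $a_m$. For every $J\subseteq[k]$,

$$V+w(J)=(V-\omega)+\sum_{j\in J,\ w_j>0}|w_j|+\sum_{j\notin J,\ w_j<0}|w_j|.$$

So the remaining entries of $a$ are subset sums of (4) as well. This gives a segmentation with TNMU $c(a)$ and at most $k+3=O(\log m)$ segments.

**Case 2.** $n\ge2$. Take the column $a$ from Case 1 and put $\Lambda=a_1+1$. For a $0/1$ column $\sigma$ and $j\in[n]$, let $S(\sigma,j)$ be the matrix with ones in columns $1,\dots,j-1$, with $\sigma$ as column $j$, and with zeros elsewhere. It is a segment.

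From any segmentation $a=\sum_tv_t\sigma_t$ with TNMU $a_1$ form

$$A=\sum_{j=1}^n\sum_t\Lambda^{j-1}v_t\,S(\sigma_t,j). \tag{5}$$

The entries of $A$ are

$$a_{ij}=\Lambda^{j-1}a_i+\Lambda^n-\Lambda^j,$$

so $A$ does not depend on the chosen segmentation. The TNMU of (5) is $\Lambda^n-1=a_{11}$, and it is therefore optimal. This also proves c). Inserting the short segmentation from Case 1 proves b).

Now insert the segmentation with coefficients $u_1,\dots,u_m$. The numbers $\Lambda^{j-1}u_t$, ordered first by $j$ and then by $t$, are superincreasing, because those belonging to $1,\dots,j-1$ have sum $\Lambda^{j-1}-1$. The entry $a_{ij}$ is a witness for the index $(j-1)m+i$. Lemma 3 gives a). □

By Theorem 2 a), the length $mn$ is the largest possible for each $m$ and $n$. By Theorem 2 d), a column with a run of length $m$ has $s(A)\ge\log_2(m+1)$, and if it is integral, its largest entry is at least $2^{m-1}$. Thus for $n=1$ both b) and c) are best possible up to the value of $C$.

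## 4 Results on the approximation ratio

If many columns are allowed, a simpler construction removes the factor $\log m$ from the ratio. As in the flow example of [3], one heavy first step spoils the instance. The count of coefficients by their size is related to [2, Lemma 4].

**Theorem 7.** *Let $m\ge1$ and $h\ge2$ be integers, and let $K=h^{2m}$. There is a nonnegative integer $m\times(2K+1)$ matrix $A$ with entries at most $3K^2$ and*

$$s(A)\le\bigl(1+\min\{1,m/h\}\bigr)K$$

*such that the first step of every run, rounded or not, leaves the same matrix $B$, and*

$$s_0(B)\ge(m+1)(1-1/h)^2K.$$

*Proof.* Put $X=\{K+1,\dots,2K\}$ and $e_i=h^{2(i-1)}$ for $i\in[m+1]$, so that $e_{m+1}=K$. Let $i\in[m]$. Since $he_i$ divides $K$, we can partition $X$ into $K/h$ arithmetic progressions of length $h$ and difference $e_i$.

With a progression $x_1<\dots<x_h$ associate the string of $2h$ entries which, starting from height zero, has the differences

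$$+x_2,\,-x_1,\ \ +x_3,\,-x_2,\ \ \dots,\ \ +x_h,\,-x_{h-1},\ \ +x_1,\,-x_h.$$

Its entries alternate between *peaks* and *valleys*. The valleys have heights $e_i,2e_i,\dots,(h-1)e_i,0$. Row $i$ of $B$ consists of a zero followed by these $K/h$ strings. Each peak exceeds the sum of its two neighbours by the number $x_1>K$ of its progression.

Let $X_0\subseteq X$ be the set of numbers that are first in a progression for at least one row, and let $P$ be the sum of its elements. Then

$$2\le|X_0|\le K\min\{1,m/h\},\qquad2K<P\le2K^2.$$

Let $A$ arise from $B$ by adding $P$ to every entry. Its entries are at most $2K^2+3K\le3K^2$. For all $i$,

$$c_i(A)=c(A)=P+\sum_{x\in X}x.$$

*The bound for $s(A)$.* Take the elements of $X$ as coefficients, with a second copy of each element of $X_0$. Their sum is $c(A)$. In row $i$ assign intervals as follows.

- If $x$ is not first in its progression, the difference $+x$ precedes $-x$. Use the interval that starts at $+x$ and ends just before $-x$. The second copy of $x$, if there is one, gets the whole row.
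- If $x$ is first in its progression, one copy gets the interval from the first column to just before $-x$. The other gets the interval from $+x$ to the last column.

These intervals reproduce all differences of row $i$ of $A$. Hence $s(A)\le K+|X_0|$.

*The first step.* An admissible pair $(u,S)$ must lower every $c_i$ by $u$. So each row $i$ of $S$ has a nonempty interval $[l,r]$ with $d_{i,l}\ge u$ and $d_{i,r+1}\le-u$. The first and the last difference of each row are $P$ and $-P$. All others have absolute value at most $2K<P$. Thus $u_{\max}=P$, the segment is the all-ones matrix, and $B$ remains.

*The bound for $s_0(B)$.* Let $(u_k)$ be the coefficients of any segmentation of $B$. For $i\in[m]$ define

$$\varphi_i(u)=\begin{cases}\min\{1,u/e_i\}&\text{if }u<he_i,\\0&\text{otherwise,}\end{cases}
\qquad\text{and let}\qquad\varphi_{m+1}(u)=\min\{1,u/e_{m+1}\}.$$

Each nonzero valley of row $i$ is higher by $e_i$ than the entry two columns to its left. The segments that contain the valley but not that entry therefore have total coefficient at least $e_i$. Each of these coefficients is smaller than $he_i$. Different valleys give disjoint sets of segments, because the left endpoints of the intervals differ. Hence

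$$\sum_k\varphi_i(u_k)\ge(1-1/h)K. \tag{6}$$

For each of the $K$ peaks of row $1$, the segments whose interval consists of this peak alone have total coefficient greater than $K$. So (6) also holds for $i=m+1$.

For fixed $u>0$, let $i_0$ be the least index with $\varphi_{i_0}(u)>0$. For $i>i_0$ we have $\varphi_i(u)\le he_{i_0}/e_i$. Therefore

$$\sum_{i=1}^{m+1}\varphi_i(u)\le1+\frac h{h^2-1}\le\frac h{h-1}.$$

Summing (6) over $i\in[m+1]$ shows that there are at least $(m+1)(1-1/h)^2K$ coefficients. □

The *worst-case ratio* of an algorithm on a class of matrices is the supremum of its NS divided by $s(A)$.

**Corollary 8.** *Every algorithm that follows the $u_{\max}$-strategy with essential runs, in particular Engel's algorithm, has the following worst-case ratios.*

| Class of matrices | Coefficient | Worst-case ratio |
|---|---|---|
| $m$ rows, any number of columns | $u_{\max}$ | between $m+1$ and $2m$ |
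| entries in $\{0,\dots,L\}$, any dimensions | $\lfloor u_{\max}\rfloor$ | $\Theta(\log L)$ |
| one column, $m$ rows | $u_{\max}$ | $\Theta(m/\log m)$ |
| one column, entries in $\{0,\dots,L\}$ | $u_{\max}$ | $\Theta(\log L/\log\log L)$ |

*The lower bounds also hold for runs that are not essential.*

*Proof.* The first two upper bounds are Theorem 2 b) and c). For the first lower bound, let $h\to\infty$ in Theorem 7. For the second, let $L\ge48$ and take $h=2$ and $m=\lfloor\log_{16}(L/3)\rfloor$. The ratio is then at least $(m+1)/8\ge\frac1{32}\log_2(L/3)$.

By Theorem 2 d), a run of length $g$ on a column has ratio at most $g/\log_2(g+1)$. This function increases with $g$, and we have $g\le m$ and $g\le1+\log_2L$ in the two classes, respectively. Theorem 6 with $n=1$ gives the matching lower bounds, where in the last line we take $m=\lfloor C^{-1}\log_2L\rfloor$. □

## 5 Concluding remarks

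Engel [6, Section 5] lists three other rules for choosing an admissible pair. The column $a$ of Theorem 6 gives exponential gaps for them too, for the third rule under an assumption on ties.

1. Maximizing first the number of ones of $S$ and then $u$ subtracts the smallest positive entry from all positive entries. This takes $m$ steps, since the entries of $a$ are distinct and positive.
2. Maximizing the product of $u$ and the number of ones reproduces the run if we add more than $ma_1$ copies of the entry $a_1$. These rows are open in every admissible segment, and the largest coefficient for each segment is an integer. So a smaller coefficient always gives a smaller product. The added rows do not change $s(a)$.
3. Minimizing Engel's NS-complexity means, for a nonzero column, minimizing the number of rows with $0<a_i<c$. At each stage of the run, the numbers $a_i$ and $c-a_i$ of these rows are all distinct. A step can therefore remove at most one such row, and each step of the run but the last does so. If ties are resolved in favour of the larger coefficient, the rule reproduces the run.

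Theorem 6 also has a consequence for flows. Join $m$ pairs of parallel arcs in series, give the $i$-th pair the flows $a_i$ and $a_1-a_i$, and delete the arc of flow zero. Path decompositions correspond to segmentations of $a$ with TNMU $a_1$, and removing a heaviest path is a step of the run. So this heuristic can use $m$ paths where $O(\log m)$ suffice, already on series-parallel networks of width two with fewer than $2m$ arcs. The flow value is $F=2^{O(m)}$. Hence the ratio $O(\log F)$ proved in [3] for series-parallel networks cannot be improved by more than a factor of order $\log\log F$.

Our examples are far from clinical data. We have not optimized the constant $C$, and our proof gives a value above $2^{64}$. The matrices of Theorem 7 have exponentially many columns in terms of $m$. The results are therefore consistent with the good behaviour observed in [6], but they show that a constant-factor explanation of that behaviour must use properties of the inputs. We leave open the best base of the exponential gap for one column, and whether the ratio $\Theta(m)$ already occurs with polynomially many columns.
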